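\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\newcommand{\ZI}{\ensuremath{\textup{MITL}_{0,\infty}}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\U}[1]{\mathrel{\mathbf{U}^{\mathrm{s}}_{#1}}}
\newcommand{\R}[1]{\mathrel{\mathbf{R}^{\mathrm{s}}_{#1}}}
\newcommand{\Op}{\mathrel{\mathbf{Op}}}
\newcommand{\Enc}[1]{{[\![#1]\!]}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\Ini}{\mathcal{I}}
\newcommand{\Inv}{\mathcal{INV}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Fair}{\mathcal{F}}
\newcommand{\pend}{\mathit{pend}}
\newcommand{\keep}{\mathit{keep}}
\newcommand{\fit}{\mathit{fit}}
\newcommand{\att}{\mathit{att}}
\newcommand{\rst}{\mathit{reset}}
\newcommand{\tie}{\mathit{tie}}
\newcommand{\cl}{\mathit{closed}}
\newcommand{\loc}{\mathit{at}}
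\newcommand{\True}{\mathbf{true}}
\newcommand{\False}{\mathbf{false}}

\begin{document}

\title{Bounded Model Checking of an MITL Fragment over Super-Dense Time: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logic \ZI{} extends LTL with one-sided time bounds. Kindermann, Junttila and Niemel\"a showed that, over non-zeno super-dense traces, its formulas have sound and complete encodings of linear size as symbolic transition systems with clocks. They deduced that bounded model checking with a large enough bound finds a counter-example to every \ZI{} property that a timed automaton violates. Their proof treats twelve operator cases, once for soundness and once for completeness. We give a short proof of the same result, using a uniform encoding in place of theirs. The times at which an until formula holds are described by half-lines that all point the same way. Such half-lines are nested, so all pending requests for the formula can be handled as one. A single clock rule then serves every timed operator. The only result we import is the time-successor property of clock regions.
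\end{abstract}

\section{Introduction}

Requirements on real-time systems often say how soon, or how late, something must happen. Timed automata~\cite{AD94} model such systems, and the logic \ZI{}~\cite{AFH96} expresses such requirements. A timed automaton may take several edges at one instant, so its traces are \emph{super-dense}: they mix open time intervals with sequences of simultaneous states. A verification method for these traces has to get the boundary cases of both kinds right.

Kindermann, Junttila and Niemel\"a~\cite{KJN13} gave such a method. They translate an automaton and a formula into a symbolic transition system, with at most one new clock per timed operator, which has a run exactly when the automaton has a non-zeno trace satisfying the formula. They also give a bound up to which bounded model checking (BMC) of that system is complete. The translation consists of eight temporal encodings. Soundness and completeness are each verified for twelve operator cases, with further distinctions on which intervals are open.

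In this paper we prove the same result by one argument (Theorems~\ref{thm:enc} and~\ref{thm:bmc}). The logic, the semantics, the target formalism, the notions of soundness and completeness, and the expression for the bound are those of~\cite{KJN13}. The constraints are different: we replace the original list and do not verify it.

The argument has three steps. First, the meaning of an until formula is given by a recurrence on nested half-lines (Lemma~\ref{lem:half}). Second, one clock can test whether the set of all pending request times lies in the current half-line (Lemma~\ref{lem:clock}). Third, given this test, a tableau in the style of LTL is correct (Lemma~\ref{lem:monitor}). The last step, which carries both soundness and completeness, never looks at clock values, interval types or strictness of bounds. We also prove the BMC part, including non-zenoness, for which~\cite{KJN13} refers to~\cite{KJN12}.

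Several ingredients are known. Remembering only the oldest or the newest obligation of a one-sided operator goes back to~\cite{AFH96}. Our clock, end-point flag and fairness condition are modelled on those of~\cite{KJN13}. Shifting an interval backwards by a time bound is standard in monitoring~\cite{MN04}. Our treatment of a witness inside an open interval appears in~\cite{KJN13,Ton17}, and one-directional testers for sub-formulas are used in, e.g.,~\cite{KJN13,BGHM17a,HKMMP25}. The region argument follows~\cite{AD94,KJN12}. What we add is the formulation by request sets and nested half-lines, which removes the case analysis.

Simplified translations of full MITL exist for other semantics. Those in~\cite{MNP06,FMNP19,BGHM17b} are for signals, which have one state per instant; a rewriting rule on which~\cite{MNP06} depends fails in super-dense time~\cite{KJN13}. Those in~\cite{BGHM17a,AGGS24,HKMMP25}, and the recent obligation-merging procedure of~\cite{BSV26}, evaluate formulas only at the events of a timed word. Super-dense time is covered in~\cite{Ton17,CGMRT20}, by a reduction to first-order temporal logic, which is undecidable in general. The proof below needs no elimination of timed until, no alternating automata and no variables that predict the time of a witness.

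\section{Timed Automata}

A \emph{clock constraint} over a finite set $X$ of clocks is a conjunction of atoms $x\bowtie n$, where $x\in X$, $n\in\Nat$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. A \emph{timed automaton} $\Aut=\langle L,l_{\mathrm{init}},X,E,I\rangle$ has a finite set $L$ of locations, an initial location, and a clock constraint $I(l)$ for each location. It has a finite set $E$ of edges $\langle l,\gamma,R,l'\rangle$, with $\gamma$ a clock constraint and $R\subseteq X$.

A \emph{state} is a pair $\langle l,\nu\rangle$ with $\nu:X\to\Real_{\ge0}$ and $\nu\models I(l)$. A \emph{time elapse step} between states keeps the location and adds some $\delta>0$ to all clocks. A \emph{discrete step} follows an edge whose guard $\gamma$ holds, sets the clocks in $R$ to zero, and takes no time. A \emph{run} is an infinite sequence of steps that starts in $l_{\mathrm{init}}$ with all clocks zero. As in~\cite{KJN13}, all runs are required to be \emph{non-zeno}: their total duration is infinite.

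\section{The Logic \ZI{} over Super-Dense Time}

\subsection{Syntax and Semantics}

Let $\delta_0=0,\delta_1,\delta_2,\ldots$ be non-negative reals with infinite sum, no two consecutive ones being positive. Put $t_i=\sum_{j<i}\delta_j$. Let $I_i$ be the singleton $\{t_i\}$ if $\delta_i=0$, and the open interval $(t_i,t_{i+1})$ otherwise. A \emph{(super-dense timed) trace} is a sequence $\sigma=\langle I_0,v_0\rangle\langle I_1,v_1\rangle\ldots$ in which $v_i$ is the set of atomic propositions true on $I_i$. Its \emph{points} are the pairs $(i,t)$ with $t\in I_i$, ordered lexicographically.

Formulas are given by
\[
\phi::=p\mid\neg p\mid\phi\land\phi\mid\phi\lor\phi\mid
\phi\U{\bowtie n}\phi\mid\phi\R{\bowtie n}\phi ,
\]
where $n\in\Nat$ and ${\bowtie}\,n$ is an \emph{upper bound} (${<}\,n$ or ${\le}\,n$) or a \emph{lower bound} (${>}\,n$ or ${\ge}\,n$). The strict until $\alpha\U{\bowtie n}\beta$ holds at $(i,t)$ if it has a \emph{witness}: a later point $(j,w)$ such that $w-t\bowtie n$, $\beta$ holds at $(j,w)$, and $\alpha$ holds at all points strictly between the two. The release $\alpha\R{\bowtie n}\beta$ means $\neg(\neg\alpha\U{\bowtie n}\neg\beta)$. Hence restricting negation to propositions loses nothing. Both operators are monotone in both arguments.

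\subsection{Half-Lines and Fine Traces}
\label{sec:half}

Fix a trace and two properties $a,b$ of points, with constant truth values $a_i,b_i$ on each $I_i$. Let $o$ be true exactly on the open intervals. A later point is at distance zero iff it and all points in between lie in singletons. Therefore
\begin{equation}\label{eq:zero}
\begin{aligned}
a\U{\le0}b&\;\equiv\;(a\land\neg o)\U{\ge0}(b\land\neg o),\\
a\U{<0}b&\;\equiv\;a\U{\ge0}\False .
\end{aligned}
\end{equation}
We always make these replacements, so from now on \emph{upper bounds have $n>0$}. Put $g:=b\land(a\lor\neg o)$ and
\begin{align*}
H_j&:=\{t\in\Real\mid w-t\bowtie n\text{ for some }w\in I_j\},\\
V_i&:=\textstyle\bigcup\{H_j\mid j\ge i,\ g_j,\text{ and }a_l\text{ for all }i\le l<j\}.
\end{align*}
Let $i^*:=i$ if $I_i$ is open and $i^*:=i+1$ otherwise. Thus the strict future of a point of $I_i$ begins in $I_{i^*}$.

\begin{lemma}\label{lem:half}
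$a\U{\bowtie n}b$ holds at $(i,t)$ iff $t\in V_{i^*}$.
\end{lemma}

All proofs are in the appendix. By a \emph{half-line} we mean an upward closed or a downward closed subset of $\Real$, possibly $\emptyset$ or $\Real$. The following facts are immediate from the definitions.
\begin{itemize}
\item For an upper bound, $H_j$ is upward closed with end point $t_j-n$. The sets $H_j$ decrease, and each $t$ lies outside $H_j$ for all large $j$.
\item For a lower bound, $H_j$ is downward closed with end point $t_{j+1}-n$. Each $t$ lies in $H_j$ for all large $j$.
\item $H_j$ contains its end point iff $I_j$ is a singleton and $\bowtie$ is non-strict.
\end{itemize}
Writing $z\cdot A$ for $A$ if $z$ is true and for $\emptyset$ otherwise, we have
\begin{equation}\label{eq:rec}
V_i=(g_i\cdot H_i)\cup(a_i\cdot V_{i+1}).
\end{equation}
The two terms are half-lines of the same direction, so \emph{$V_i$ is equal to one of them}.

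A \emph{refinement} of a trace cuts each open interval at finitely many times, inserting a singleton at each cut and keeping the propositions. A trace is \emph{$\phi$-fine} if every sub-formula of $\phi$ has a constant truth value on each interval.

\begin{lemma}\label{lem:fine}
Every trace has a $\phi$-fine refinement.
\end{lemma}

\subsection{Traces of Timed Automata}

The trace of a run of $\Aut$ has a singleton for each state and an open interval for each time elapse step, each labelled with the current location. Clock constraints are convex, so a time elapse step can be split anywhere. The set of traces of $\Aut$ is therefore closed under refinement.

\section{Symbolic Encoding of Timed Traces}

\subsection{Transition Systems with Clocks}

A \emph{transition system} $\Sys$ in the sense of~\cite{KJN13} has finite sets $Z$ of non-clock variables and $X$ of non-negative real clocks, and the following quantifier-free formulas:
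\begin{itemize}
\item an initial formula $\Ini$ and an invariant $\Inv$ over $Z\cup X$;
\item a transition formula $\Tr$ over $Z\cup X$, their primed copies and a duration $\delta\ge0$;
\item a finite set $\Fair$ of fairness formulas over $Z$;
\item a formula $\hat p$ over $Z$ for each atomic proposition $p$.
\end{itemize}
The only atoms that mention clocks or $\delta$ are $x'=0$, $x'=x+\delta$, $x\bowtie n$, $x+\delta\bowtie n$ and $\delta\bowtie0$, where $\bowtie$ may also be equality. For each clock $x$, $\Tr$ implies $x'=0\lor x'=x+\delta$.

As in~\cite{KJN13}, the type of the current interval is recorded in the state. We assume a Boolean $o\in Z$, the conjunct $\neg o$ in $\Ini$, and the conjuncts $o\Leftrightarrow\delta>0$ and $\neg(o\land o')$ in $\Tr$. Adding these to a system of~\cite{KJN13} does not change its traces.

A \emph{state} is a valuation of $Z\cup X$. A \emph{step} $s\xrightarrow{\delta}s'$ is a triple satisfying $\Tr$ whose two states satisfy $\Inv$. A \emph{run} is a sequence of steps $s_0\xrightarrow{\delta_0}s_1\xrightarrow{\delta_1}\cdots$ such that $s_0\models\Ini$, each formula of $\Fair$ holds infinitely often, and $\sum_i\delta_i=\infty$. Its trace has the durations $\delta_i$ and the labels $v_i=\{p\mid s_i\models\hat p\}$. The system is \emph{refinement-admitting} if its set of traces is closed under refinement.

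\subsection{Encoding Timed Automata}

We recall the system $\Sys_\Aut$ of~\cite{KJN13}. Besides $o$ and its conjuncts, it has the clocks of $\Aut$ and a variable $\loc$ with domain $L$, which determines the propositions. Initially $\loc=l_{\mathrm{init}}$ and all clocks are zero. The invariant is $\bigwedge_l(\loc=l\Rightarrow I(l))$. If $o\lor o'$, then $\Tr$ requires $\loc'=\loc$ and $x'=x+\delta$ for all $x$. Otherwise it requires, for some edge $\langle l,\gamma,R,l'\rangle$,
\[
\loc=l\land\loc'=l'\land\gamma\land\bigwedge_{x\in R}x'=0\land\bigwedge_{x\notin R}x'=x+\delta .
\]
The runs of $\Sys_\Aut$ are those of $\Aut$ with the source state of each time elapse step repeated, the second copy standing for the open interval. So $\Sys_\Aut$ has the same traces as $\Aut$ and is refinement-admitting.

\section{Symbolic Encoding of \ZI{} Formulas}

Given $\Sys$ and $\phi$, we form $\Sys_\phi$ by adding a Boolean $\Enc\psi$ for each sub-formula $\psi$, together with the variables and constraints below. Constraints are conjoined to $\Tr$ unless stated otherwise.

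\subsection{Encoding Propositional Sub-formulas}

We add $\Enc p\Rightarrow\hat p$ and $\Enc{\neg p}\Rightarrow\neg\hat p$ for literals, and $\Enc{\alpha\circ\beta}\Rightarrow(\Enc\alpha\circ\Enc\beta)$ for ${\circ}\in\{\land,\lor\}$.

\subsection{Encoding Temporal Operators}

Let $\psi=\alpha\Op\beta$ be an until or a release formula, and write $y$ for $\Enc\psi$. Take $(a,b)=(\Enc\alpha,\Enc\beta)$ for until and $(a,b)=(\neg\Enc\alpha,\neg\Enc\beta)$ for release. Apply~\eqref{eq:zero} if necessary, and use the notation of Sect.~\ref{sec:half}. The \emph{requests} arriving at index $i$ are the times in
\[
N_i:=\textstyle\bigcup\{I_j\mid y_j\text{ and }j^*=i\}.
\]
By Lemma~\ref{lem:half}, the formula $\Enc\alpha\Op\Enc\beta$ holds at every point where $y$ holds iff, for all $i$,
\begin{equation}\label{eq:goal}
N_i\subseteq V_i\ \text{ (until)},\qquad
N_i\cap V_i=\emptyset\ \text{ (release)}.
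\end{equation}
To enforce this we use a clock $c$ and Booleans $\pend$ and $\att$, all private to $\psi$. We conjoin $c=0\land\neg\pend\land\neg\att$ to $\Ini$.

\subsubsection{Pending requests}
At each step the pending requests are either all kept or all dropped, according to a shorthand $\keep$. They form the sets
\[
Q_0:=N_0=\emptyset,\qquad Q_{i+1}:=(\keep_i\cdot Q_i)\cup N_{i+1}.
\]
These sets occur only in the analysis. The system records whether they are non-empty:
\begin{equation}\label{eq:pend}
\pend'\Leftrightarrow\keep\lor(y\land\neg o)\lor(y'\land o').
\end{equation}
Define the \emph{target} $K_i$ to be $H_i$ for until and $\Real\setminus H_i$ for release. A shorthand $\fit$, defined below, will express $Q_i\subseteq K_i$.

\subsubsection{Checks for until}
Let $\keep:=\pend\land\neg(g\land\fit)$ and require
\begin{equation}\label{eq:until}
\keep\Rightarrow a .
\end{equation}
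For an upper bound, also require $\pend\Rightarrow\fit$. For a lower bound, add $\neg\pend\lor g$ to $\Fair$.

\subsubsection{Check for release}
Let $\keep:=\pend\land a$ and require
\begin{equation}\label{eq:release}
\pend\land g\Rightarrow\fit .
\end{equation}

\subsubsection{The clock}
Whether a set lies in a half-line depends only on its infimum or supremum, and on whether that value is attained. The clock measures the age of this value, and $\att$ says whether it is attained:
\begin{equation}\label{eq:clock}
\begin{aligned}
\rst&\Rightarrow c'=0\land(\att'\Leftrightarrow y\land\neg o),\\
\neg\rst&\Rightarrow c'=c+\delta\land(\att'\Leftrightarrow\att).
\end{aligned}
\end{equation}
Let $d$ stand for $c$ if the bound is an upper one, and for $c+\delta$ otherwise. Let $\cl$ say that the target contains its end point. For until, this is $\neg o$ if $\bowtie$ is non-strict and $\False$ otherwise; for release it is the negation. Put
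\[
\tie:=(d=n)\land(\att\Rightarrow\cl).
\]
If the target is upward closed (until with an upper bound, release with a lower bound), let
\[
\rst:=\neg\keep,\qquad \fit:=(d<n)\lor\tie .
\]
If it is downward closed (the other two cases), let
\[
\rst:=y,\qquad
\fit:=\begin{cases}(n=0)&\text{if }y\land o,\\(d>n)\lor\tie&\text{otherwise.}\end{cases}
\]
Here $(n=0)$ is a Boolean constant. For the bound ${\ge}\,0$ we save the clock: we omit $c$, $\att$ and~\eqref{eq:clock}, and take $\fit:=\True$ for until and $\fit:=\False$ for release.

\begin{example}
Take the trace of~\cite{KJN13} that begins with the intervals $\{0\},(0,2),\{2\},\{2\},\{2\}$, labelled $\{p\},\{p\},\{p\},\{q\},\emptyset$. Let $a=p$ and $b=q$, and request $p\U{\ge2}q$ on $I_0$ only. Then $Q_1=Q_2=Q_3=\{0\}$ and $K_3=(-\infty,0]$. At index~3 both $g$ and $\tie$ hold, so the request is dropped. For $p\U{>2}q$ we get $K_3=(-\infty,0)$. The request is then kept, and~\eqref{eq:until} fails, as it should.
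\end{example}

\subsection{Soundness and Completeness of the Encoding}

Fix the intervals of a trace and arbitrary values of $y$, $\Enc\alpha$ and $\Enc\beta$ on them. The initial values and the update rules~\eqref{eq:pend} and~\eqref{eq:clock} determine exactly one sequence of values of the private variables. The next two lemmas refer to this sequence.

\begin{lemma}\label{lem:clock}
$\pend_i$ holds iff $Q_i\ne\emptyset$. When it holds, $\fit_i$ holds iff $Q_i\subseteq K_i$.
\end{lemma}

\begin{lemma}\label{lem:monitor}
The checks for $\psi$, including fairness, are satisfied iff $\Enc\alpha\Op\Enc\beta$ holds at every point where $y$ holds.
\end{lemma}

\begin{theorem}\label{thm:enc}
For every transition system $\Sys$ and \ZI{} formula $\phi$:
\begin{enumerate}
\item[(a)] $\Sys_\phi$ and $\Sys$ have the same traces.
\item[(b)] If $\Enc\phi$ is true in state $s_i$ of a run of $\Sys_\phi$, then $\phi$ holds throughout the interval $I_i$ of its trace.
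\item[(c)] Every $\phi$-fine trace of $\Sys$ is the trace of a run of $\Sys_\phi$ in which $\Enc\phi$ is true exactly where $\phi$ holds.
\item[(d)] If $\Sys$ is refinement-admitting, then it has a trace satisfying $\phi$ at $(0,0)$ iff $\Sys_\phi$ has a run with $s_0\models\Enc\phi$.
\end{enumerate}
\end{theorem}

Items (a) and (b) are soundness, and (c) gives completeness, as defined in~\cite{KJN13}. Each sub-formula contributes a bounded number of atoms, at most three Booleans and at most one fairness formula. Each temporal operator contributes one clock, or none if its bound is ${\ge}\,0$, ${\le}\,0$ or ${<}\,0$.

\section{Bounded Model Checking}

Let $\Sys$ be a transition system whose non-clock variables have a finite set $\mathit{Val}$ of valuations. Let $m_x$ be the largest constant with which $x$ or $x+\delta$ is compared, or $0$ if there is none. Two clock valuations lie in the same \emph{region} if they agree on all comparisons of each $x$ with $0,\ldots,m_x$, and order the fractional parts of the clocks with $x\le m_x$ in the same way. The set $\mathit{Reg}$ of regions is finite. We use the following standard property~\cite{AD94}.

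\smallskip
\noindent\emph{Time successors.} If $\nu$ and $\mu$ lie in the same region and $\delta\ge0$, then $\nu+\delta$ and $\mu+\varepsilon$ lie in the same region for some $\varepsilon\ge0$.
\smallskip

Write $s\approx u$ if the states $s$ and $u$ agree on $Z$ and their clock valuations lie in the same region. We treat the progress conditions of~\cite{AD94} as further fairness formulas:
\[
\Fair^+:=\Fair\cup\{o\}\cup\{x=0\lor x>m_x\mid x\in X\}.
\]
Equivalent states agree on $\Ini$, $\Inv$ and all formulas of $\Fair^+$.

\begin{lemma}\label{lem:step}
If $s\approx u$ and $s\xrightarrow{\delta}s'$ is a step, then there is a step $u\xrightarrow{\varepsilon}u'$ with $s'\approx u'$.
\end{lemma}

Take copies $s_0,\ldots,s_k$ of the state variables and $\delta_0,\ldots,\delta_{k-1}$ of the duration. A superscript $[j]$ instantiates a formula at index $j$. The BMC formula $\Enc{\Sys,k}$ is
\begin{multline*}
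\Ini^{[0]}\land\bigwedge_{j\le k}\Inv^{[j]}\land\bigwedge_{j<k}\Tr^{[j]}\\
{}\land\bigvee_{l<k}\Big(s_l\approx s_k\land\bigwedge_{f\in\Fair^+}\ \bigvee_{l\le j<k}f^{[j]}\Big).
\end{multline*}
The relation $\approx$ is expressible in linear arithmetic, using integer variables for the integer parts of the clocks. If the innermost disjunctions share their common tails, the size is linear in $k$. Put
\[
B(\Sys):=(|X|+|\Fair|+2)\cdot|\mathit{Val}|\cdot|\mathit{Reg}| .
\]

\begin{lemma}\label{lem:lasso}
Every solution of $\Enc{\Sys,k}$ is a prefix of a run of $\Sys$. If $\Sys$ has a run, then $\Enc{\Sys,k}$ has a solution with the same first state for some $0<k\le B(\Sys)$.
\end{lemma}

Applying Lemma~\ref{lem:lasso} to $\Sys_\phi$ and using Theorem~\ref{thm:enc}(d) gives the main result.

\begin{theorem}\label{thm:bmc}
Let $\Sys$ be a refinement-admitting transition system whose non-clock variables have finite domains, for instance $\Sys_\Aut$ for a timed automaton $\Aut$. For every \ZI{} formula $\phi$ the following are equivalent:
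\begin{enumerate}
\item $\Sys$ has a trace satisfying $\phi$ at $(0,0)$;
\item $\Enc{\Sys_\phi,k}\land\Enc\phi^{[0]}$ is satisfiable for some $k$;
\item it is satisfiable for some $0<k\le B(\Sys_\phi)$.
\end{enumerate}
\end{theorem}

To search for counter-examples to a property, take $\phi$ to be its negation.

\section{Conclusions}

We have given a short proof that \ZI{} has a sound and complete symbolic encoding over non-zeno super-dense traces, and that the resulting BMC procedure is complete for timed automata. The proof separates the logical argument, which concerns inclusions between sets of times, from the comparison of end points, which is made once. It relies on the bounds being one-sided, since for two-sided bounds the sets $H_j$ are not nested. We have not implemented the encoding and make no claim about solver performance.

\appendix

\subsection{Proof of Lemma~\ref{lem:half}}

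\begin{IEEEproof}
Let $j>i$. The points strictly between $(i,t)$ and a point $(j,w)$ have exactly the indices $l$ with $i^*\le l<j$, together with $j$ if $I_j$ is open. So there is a witness with index $j$ iff $a_l$ holds for $i^*\le l<j$, $g_j$ holds, and $t\in H_j$.

A witness with index $j=i$ requires $I_i$ to be open, that is, $i^*=i$. It then exists iff $g_i$ holds and $w-t\bowtie n$ for some $w>t$ in $I_i$. The latter is equivalent to $t\in H_i$. Indeed, if some $w\le t$ satisfies the bound, then the bound is ${\ge}\,0$ or an upper bound with $n>0$, and every $w$ slightly above $t$ satisfies it too. Taking the union over $j\ge i^*$ gives $V_{i^*}$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:fine}}

\begin{IEEEproof}
Refinement only renames points, preserving their order, times and propositions. So it changes no truth value. Treat the sub-formulas bottom-up. Literals and Boolean connectives need no cuts. Once the operands of a temporal sub-formula are constant on intervals, Lemma~\ref{lem:half} shows that its value at a time $t$ of an open $I_i$ depends only on whether $t$ lies in the half-line $V_i$. At most one cut in each open interval makes it constant.
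\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:clock}}

\begin{IEEEproof}
The set $N_{i+1}$ consists of $\{t_{i+1}\}$ if $y_i\land\neg o_i$, together with $(t_{i+1},t_{i+2})$ if $y_{i+1}\land o_{i+1}$. The first claim thus follows from~\eqref{eq:pend} by induction. For the bound ${\ge}\,0$, the second holds because $Q_i\subseteq I_0\cup\dots\cup I_i\subseteq H_i$.

For the other bounds, let $Q_i\ne\emptyset$. Take the largest $m\le i$ for which $\keep_{m-1}$ is false; it exists because $i>0$ and $\keep_0$ is false. Then $Q_i=N_m\cup\dots\cup N_i$. Let $h$ be the end point of $K_i$ and put $q:=t_i-c_i$. By the definition of $d$,
\begin{equation}\label{eq:diff}
h-q=d_i-n .
\end{equation}

\emph{Upward closed target.} The set $N_m=Q_m$ is non-empty, since either $m=i$ or $\keep_m$ holds, and $\keep$ implies $\pend$. The last reset before index $i$ was at index $m-1$. Hence $q=t_m=\inf Q_i$, and $\att_i$ holds iff $q\in Q_i$. Now $Q_i\subseteq K_i$ iff either $q>h$, or $q=h$ and ($q\in Q_i\Rightarrow h\in K_i$). By~\eqref{eq:diff} this is $\fit_i$.

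\emph{Downward closed target.} If $y_i\land o_i$, then $\sup Q_i=t_{i+1}$ is not attained, so $Q_i\subseteq K_i$ iff $t_{i+1}\le h$. This happens iff $n=0$, as upper bounds have $n>0$. Otherwise let $j<i$ be the last index with $y_j$, which is the index of the last reset. Since $l\mapsto l^*$ is non-decreasing and $Q_i\neq\emptyset$, the interval $I_j$ is the last one contributing to $Q_i$. Hence $q=t_{j+1}=\sup Q_i$, and $\att_i$ holds iff $q\in Q_i$. Conclude as before, with $q<h$ in place of $q>h$.
\end{IEEEproof}

\subsection{Soundness and completeness proofs}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:monitor}]
We read $\pend$ and $\fit$ through Lemma~\ref{lem:clock}, and show that the checks are equivalent to~\eqref{eq:goal}.

\emph{Release.} Here $Q_j$ is the union of the sets $N_i$ such that $i\le j$ and $a_l$ holds for all $i\le l<j$. Check~\eqref{eq:release} says that $Q_j\cap H_j=\emptyset$ whenever $g_j$ holds. By the definition of $V_i$, this says that $N_i\cap V_i=\emptyset$ for all $i$.

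\emph{Until, from the checks to~\eqref{eq:goal}.} Suppose $t\in Q_i\setminus V_i$. By~\eqref{eq:rec}, $g_i\land\fit_i$ is false. So $\keep_i$ holds, and $a_i$ holds by~\eqref{eq:until}. Using~\eqref{eq:rec} again, $t\in Q_{i+1}\setminus V_{i+1}$. Thus $t\in Q_j\setminus V_j$ for all $j\ge i$. For an upper bound, the check $\pend\Rightarrow\fit$ gives $t\in H_j$ for all $j\ge i$, which is impossible. For a lower bound, fairness gives arbitrarily large $j$ with $g_j$, and for a large one $t\in H_j\subseteq V_j$, again a contradiction. Hence $N_i\subseteq Q_i\subseteq V_i$.

\emph{Until, from~\eqref{eq:goal} to the checks.} We show $Q_i\subseteq V_i$ by induction, starting from $Q_0=\emptyset$. If $\keep_i$ holds, then $Q_i$ is non-empty and not contained in $g_i\cdot H_i$. As $V_i$ equals one of the two terms in~\eqref{eq:rec}, it equals $a_i\cdot V_{i+1}$. So $a_i$ holds, which is~\eqref{eq:until}, and $Q_i\subseteq V_{i+1}$. Whether or not $\keep_i$ holds, \eqref{eq:goal} now gives $Q_{i+1}\subseteq V_{i+1}$.

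For an upper bound the sets $H_j$ decrease, so $Q_i\subseteq V_i\subseteq H_i$, and $\pend\Rightarrow\fit$ holds. For a lower bound, $\pend_i$ implies $V_i\ne\emptyset$ and hence $g_j$ for some $j\ge i$. So $\neg\pend\lor g$ holds infinitely often.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:enc}]
Label a run of $\Sys$ with values of all the variables $\Enc\psi$. By Lemma~\ref{lem:monitor}, it extends to a run of $\Sys_\phi$ iff the following hold at all points: the variable of each literal implies that literal, and $\Enc{\alpha\circ\beta}$ implies $\Enc\alpha\circ\Enc\beta$ for each Boolean or temporal sub-formula $\alpha\circ\beta$. Every run of $\Sys_\phi$ arises in this way.

Labelling everything false satisfies these implications, which gives (a). All the connectives are monotone, so structural induction gives (b). On a $\phi$-fine trace we may label each sub-formula with its truth value, which gives (c). Finally, (d) follows from (a) and (b) in one direction, and from Lemma~\ref{lem:fine} and (c) in the other.
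\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:step}}

Consider triples $(s,\delta,s')$ in which each $s'(x)$ is $0$ or $s(x)+\delta$. The \emph{type} of such a triple consists of the non-clock values, whether $\delta=0$, which clocks are zero in $s'$, and the comparisons of $s(x)$ and $s(x)+\delta$ with $0,\ldots,m_x$. The type determines every atom of $\Tr$, and every atom of $\Inv$ in both states. In particular, $x'=x+\delta$ holds iff $x'\ne0$ or $x+\delta=0$. So a triple with the type of a step is a step.

\begin{IEEEproof}
Add a spare clock with value $0$ to both $s$ and $u$, and apply the time-successor property. We obtain $\varepsilon$, zero iff $\delta$ is zero, such that advancing the clocks of $s$ by $\delta$ and those of $u$ by $\varepsilon$ leads to the same region. Let $u'$ agree with $s'$ on $Z$ and on the clocks that are zero in $s'$. For the other clocks put $u'(x)=u(x)+\varepsilon$. Then $u'\approx s'$, and $(u,\varepsilon,u')$ has the type of $(s,\delta,s')$.
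\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:lasso}}

\begin{IEEEproof}
\emph{From a solution to a run.} Let $l$ be the loop index of the solution and put $P:=k-l$. By Lemma~\ref{lem:step}, the solution extends to an infinite sequence of steps with $s_{j+P}\approx s_j$ for all $j\ge l$. Every formula of $\Fair^+$ holds infinitely often on it. If $\sum_i\delta_i=\infty$, it is a run.

Otherwise put $\theta:=1/(P+1)$ and choose $M\ge l$ with $\delta_i<\theta$ for all $i\ge M$. Raise every positive $\delta_i$ with $i\ge M+P$ to $\theta$. Recompute the clocks, leaving each one zero wherever it was zero and advancing it elsewhere. This does not affect the first $k$ steps. Since $o$ holds infinitely often, time now diverges. It remains to check that every step with $i\ge M+P$ keeps its type. There are two kinds of clocks.
\begin{itemize}
\item A clock $x$ that is zero in none of $s_l,\ldots,s_{k-1}$ never decreases after index $l$. By its formula in $\Fair^+$, it exceeds $m_x$ from index $k$ on. The change can only increase it.
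\item Any other clock $x$ is zero at least once in every $P$ consecutive states from index $l$ on. So $s_i(x)$ and $s_i(x)+\delta_i$ are sums of at most $P$ durations with indices at least $M$. They are less than $1$ before and after the change, and they are zero afterwards iff they were zero before.
\end{itemize}
Hence all types are preserved, and the new sequence is a run.

\emph{From a run to a solution.} A run satisfies every formula of $\Fair^+$ infinitely often, because time diverges and a clock that is zero only finitely often tends to infinity. There are $D:=|\mathit{Val}|\cdot|\mathit{Reg}|$ classes of $\approx$. For each of the $r\le|X|+|\Fair|+1$ formulas of $\Fair^+$, pick a class that satisfies it and is visited infinitely often. Call these classes $C_1,\ldots,C_r$.

Consider the graph on classes whose edges are given by the steps of the run. It has a walk from the class of $s_0$ through $C_1,\ldots,C_r$ and back to $C_1$, in which each of the $r+1$ legs has between $1$ and $D$ edges. By Lemma~\ref{lem:step}, a sequence of steps starting in $s_0$ follows this walk. It is a solution of $\Enc{\Sys,k}$, with $l$ the length of the first leg and $k\le(r+1)D\le B(\Sys)$.
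\end{IEEEproof}

\end{document}
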